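\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\begin{document}

\title[Controllability of multidimensional rigid body]{A SHORT PROOF OF GLOBAL CONTROLLABILITY OF THE ASYMMETRIC MULTIDIMENSIONAL RIGID BODY BY FEW TORQUES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sarychev showed that two suitable unbounded torques control the angular velocity of a damped $n$-dimensional rigid body whose mass matrix is positive definite with distinct eigenvalues. We give a short self-contained proof which uses no Lie extensions. It shows, for the same bodies, that one generic unbounded torque is enough, in any prescribed time and for any linear damping. The three further criteria which Sarychev announced without proof also follow.
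\end{abstract}

\maketitle

\section{Introduction}

In \cite{Sa} Sarychev studied the Euler-Frahm equation of a multidimensional rigid body ({\bf MRB}) with damping and a few controlled torques. The body is asymmetric: its mass matrix is positive definite with distinct eigenvalues. His main theorem states that two well chosen torques of unrestricted size make the equation globally controllable. He also announced three criteria for generic torques: one torque suffices without damping, and with damping two or three suffice, according to the parity of the dimension. We know of no published proofs of these three statements.

The proof sketched in \cite{Sa} uses {\em Lie extensions}, a method applied to the Navier-Stokes equation in \cite{AS}. It has three layers. An extension principle, stated there without proof, says that motion in a new direction can be approximated by trajectories, provided one of the directions already available is a steady state of the body. An induction then produces a chain of such steady states. Finally, a standard argument turns approximate controllability into exact controllability. Baryshnikov and Sarychev \cite{BS} recast the method in terms of cyclic vectors and treated $so(4)$ with three torques. For recent general results on extensions see \cite{BP}.

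Below we neither extend the system nor iterate an approximation. Everything comes from {\em one closed trajectory} of the non damped body, which starts and ends at rest and whose endpoint can be moved in every direction by varying the switching times. Conservation of volume and energy provides this loop. Run at high speed and slightly adjusted, it joins any two states of the damped body. No chain of steady states is needed, and the algebra reduces to a Vandermonde determinant. The proof is given in full and takes for granted only calculus and basic facts about flows. A few more lines lower the number of torques to one, in a generic direction, and yield all four theorems of \cite{Sa}.

The analytic ideas are known ones. Lemma~\ref{acc} and its proof are due to Krener \cite{Kr}; its use for perturbed systems goes back to Sussmann \cite{Su}. Controllability of conservative bracket generating systems is the theorem of Lobry and Bonnard \cite{Lo,Bo} (see \cite{Ha} for a probabilistic proof), and \cite{Sa} points out its relevance to the non damped body. Our Lemma~\ref{vol} is a direct version of it, in which the indicator function of an invariant set is differentiated along Lie brackets; this device appears also in \cite{KST}. Speeding up a loop to make a linear term negligible is the scaling argument of Coron's return method \cite{Co1,Co2}. On the algebraic side, the multiplication table is from \cite{Sa}, and linearization at a steady state is proposed in \cite{Sa,BS}. Our contribution is to put these together for the damped {\bf MRB}, and to show that a single direction generates the whole algebra in every dimension.

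\section{Euler-Frahm equation for MRB and its conservation laws}
\label{ef}

Throughout, $n\ge 3$, $N=\dim so(n)$, and $C$ is a symmetric $n\times n$ matrix which is {\em positive definite with distinct eigenvalues}. The angular velocity $\Omega\in so(n)$ of the free body obeys
\[
\dot\Omega=f(\Omega):=\mathcal I_C^{-1}[C,\Omega^2],\qquad \mathcal I_C\Omega=C\Omega+\Omega C .
\]
We work in an orthonormal basis $e_1,\dots,e_n$ in which $C$ is diagonal, with entries $0<I_1<\dots<I_n$. Then
\begin{equation}\label{coord}
f(\Omega)_{jk}=c_{jk}\sum_{i\ne j,k}\Omega_{ij}\Omega_{ik},\qquad c_{jk}=\frac{I_k-I_j}{I_k+I_j}.
\end{equation}

The field $f$ has {\em zero divergence}, because $f(\Omega)_{jk}$ does not involve $\Omega_{jk}$. It {\em conserves the energy}
\[
|\Omega|^2:=-\tfrac12\operatorname{tr}(\Omega\,\mathcal I_C\Omega)=\sum_{j<k}(I_j+I_k)\Omega_{jk}^2,
\]
whose derivative along $f$ is $-\operatorname{tr}(\Omega[C,\Omega^2])=0$. If $X$ is the sum of $f$ and an affine field, the derivative of $|\Omega|^2$ along $X$ is therefore $O(1+|\Omega|^2)$, and the flow $e^{tX}$ exists for all real $t$.

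Polarizing $f$ gives a symmetric bilinear product on $so(n)$,
\[
\beta(A,B)=f(A+B)-f(A)-f(B),\qquad \beta(A,A)=2f(A).
\]
We say that some matrices {\em generate} $so(n)$ if no proper linear subspace contains them and is closed under $\beta$. Equivalently, they and their iterated products span $so(n)$.

\section{Controlled MRB: problem setting and main results}

We consider the system
\begin{equation}\label{sys}
\dot\Omega=f(\Omega)+D\Omega+\sum_{i=1}^r u_i(t)G^i,\qquad G^i\in so(n),
\end{equation}
where $D$ is a linear operator on $so(n)$. The damping in \cite{Sa} is $D\Omega=-\nu\Omega$ with $\nu\ge0$. Controls are piecewise constant, and their size is unrestricted unless we say otherwise. The system is {\em globally controllable} if every state $\tilde\Omega$ can be steered to every state $\hat\Omega$. It is globally controllable {\em in any time} if the duration $T>0$ can moreover be prescribed at will.

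The matrices $E^{jk}=e_je_k^{\top}-e_ke_j^{\top}$, $j\neq k$, are the principal axes of the body. Put
\[
P=E^{12},\qquad Q=E^{13}+E^{14}+\dots+E^{1n}.
\]
The first statement contains the main theorem of \cite{Sa} (Theorem~3.1 there).

\begin{theorem}\label{two}
Let $C$ be positive definite with distinct eigenvalues. For every $D$, system \eqref{sys} with $r=2$, $G^1=P$, $G^2=Q$ is globally controllable in any time. $\Box$
\end{theorem}

The second shows that one torque will do.

\begin{theorem}\label{one}
Let $C$ be positive definite with distinct eigenvalues. There is a nonzero polynomial $\Delta$ on $so(n)$, depending only on $C$, such that system \eqref{sys} with $r=1$ and $\Delta(G^1)\ne0$ is

{\rm (i)} globally controllable in any time, for every $D$;

{\rm (ii)} globally controllable under any bound $|u_1|\le b$, $b>0$, if $D=0$. $\Box$
\end{theorem}

The set $\{\Delta\ne0\}$ is open and dense, so part (ii) gives Theorem~3.2 of \cite{Sa}. Theorems~3.3 and~3.4 of \cite{Sa} assert controllability of the damped body by a generic steady direction $G^1$ together with a generic $G^2$ ($n$ odd) or a generic pair $G^2,G^3$ ($n$ even). Both follow from part (i): take $\Delta(G^2)\ne0$ and switch the other torques off.

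\section{Proof of Theorems~\ref{two} and~\ref{one}}

\subsection{Key loop}

\begin{proposition}\label{key}
If $G^1,\dots,G^r$ generate $so(n)$, then \eqref{sys} is globally controllable in any time, for every $D$. For $D=0$ it is also globally controllable under any bound $|u_i|\le b$, $b>0$. $\Box$
\end{proposition}

Fix generating directions $G^i$ and $b>0$, and let
\[
\mathcal F=\Big\{f+\sum_i u_iG^i:\ |u_i|\le b\Big\}
\]
be the fields of the non damped system. For constant fields $A,B$ the double Lie bracket $\{A,\{B,f\}\}$ is the constant field $\beta(A,B)$. Hence {\em the Lie algebra generated by $\mathcal F$ contains all constant fields}.

Given $x\in so(n)$, consider all the maps
\begin{equation}\label{phi}
\Phi(\tau)=e^{\tau_kX_k}\circ\dots\circ e^{\tau_1X_1}(x),\qquad k\ge1,\quad X_j\in\mathcal F,\quad \tau\in(0,\infty)^k .
\end{equation}
Let $U(x)$ be the set of values $\Phi(\tau)$ taken at points where $d\Phi(\tau)$ has rank $N$. This set is open. It is also {\em forward invariant}, meaning that $e^{tX}U(x)\subset U(x)$ for $X\in\mathcal F$ and $t\ge0$, since $e^{tX}$ is a diffeomorphism.

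\begin{lemma}\label{acc}
The set $U(x)$ is nonempty for every $x$.
\end{lemma}

\begin{proof}
Choose $\Phi$ and $\tau$ so that the rank $d$ of $d\Phi(\tau)$ is as large as possible. The rank is then constant near $\tau$, so $\Phi$ maps a neighborhood of $\tau$ onto a $d$-dimensional submanifold $M$. If some $X\in\mathcal F$ were not tangent to $M$ at a point $\Phi(\tau')$, the map $(\sigma,s)\mapsto e^{sX}(\Phi(\sigma))$ would have rank $d+1$ at $(\tau',0)$, hence at $(\tau',s)$ for small $s>0$. This contradicts maximality. So the fields of $\mathcal F$ are tangent to $M$, and so is the Lie algebra they generate. Thus $d=N$.
\end{proof}

\begin{lemma}\label{vol}
A nonempty, open, forward invariant set $U$ is dense.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the space of smooth fields $X$ such that $\int_U X\varphi=0$ for all $\varphi\in C_c^\infty(so(n))$; integrals are with respect to Lebesgue measure. It is a Lie algebra, because $\{X,Y\}\varphi=X(Y\varphi)-Y(X\varphi)$.

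The flow of each $X\in\mathcal F$ preserves volume. So for $\varphi\ge0$ and $t\ge0$ we have $\int_U\varphi\circ e^{tX}=\int_{e^{tX}U}\varphi\le\int_U\varphi$. Differentiating at $t=0$,
\begin{equation}\label{ineq}
\int_U X\varphi\le0\qquad(X\in\mathcal F,\ \varphi\ge0).
\end{equation}
For arbitrary $\varphi\in C_c^\infty$ choose $\psi\in C_c^\infty$ which depends only on the energy and satisfies $\psi\ge|\varphi|$. As $f\psi=0$, applying \eqref{ineq} to $X=f$ and $\psi\pm\varphi$ gives $f\in\mathcal L$. Applying it to $X=f\pm bG^i$ then gives $\int_UG^i\varphi=0$ for $\varphi\ge0$, hence for every $\varphi=(\psi+\varphi)-\psi$.

Thus $\mathcal L$ contains $\mathcal F$, and with it all constant fields. This means that $\int_U\varphi$ does not change when $\varphi$ is translated. A small nonnegative bump centered in $U$ has positive integral over $U$. So do all its translates, and $U$ meets every ball.
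\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
The fields of $\mathcal F$ are even, so $-\Omega(-t)$ is a trajectory of $\mathcal F$ whenever $\Omega(t)$ is. Let $y\in so(n)$. By the lemmas, the dense set $U(0)$ meets the nonempty open set $-U(-y)$ at some point $p$. Reversing a trajectory from $-y$ to $-p$ we get one from $p$ to $y$, so $y\in U(0)$. Hence $U(0)=so(n)$. Every state can thus be reached from $0$ and, by reversal, steered to $0$. This proves the claim on bounded controls.

In particular $0\in U(0)$, which is the loop we want: a map \eqref{phi} with $x=0$, and a point $\tau^*$ where $\Phi(\tau^*)=0$ and $d\Phi(\tau^*)$ is onto. Fix $\tilde\Omega,\hat\Omega$. By the implicit function theorem the equation
\[
e^{\tau_k(X_k+\varepsilon D)}\circ\dots\circ e^{\tau_1(X_1+\varepsilon D)}(\varepsilon\tilde\Omega)=\varepsilon\hat\Omega
\]
has, for small $\varepsilon>0$, a solution $\tau(\varepsilon)$ which tends to $\tau^*$ as $\varepsilon\to0$. It describes a trajectory of $\dot Y=f(Y)+\varepsilon DY+\sum v_i(t)G^i$ from $\varepsilon\tilde\Omega$ to $\varepsilon\hat\Omega$. Since $f$ is quadratic,
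\[
\Omega(t)=\varepsilon^{-1}Y(t/\varepsilon)
\]
solves \eqref{sys} with $u_i(t)=\varepsilon^{-2}v_i(t/\varepsilon)$. It goes from $\tilde\Omega$ to $\hat\Omega$ in time $\varepsilon\sum_j\tau_j(\varepsilon)$, which tends to $0$. To take exactly time $T$, go quickly from $\tilde\Omega$ to $0$, rest there, and go quickly to $\hat\Omega$.
\end{proof}

\subsection{Generating the principal axes and end of the proof}

From \eqref{coord} we read off, for distinct $i,j,k$,
\begin{equation}\label{table}
f(E^{ij})=0,\qquad \beta(E^{ij},E^{ik})=c_{jk}E^{jk},\qquad c_{jk}\ne0 .
\end{equation}
Let $L=\beta(P,\cdot)$.

\begin{lemma}\label{gen}
The matrices $P$ and $LQ$ generate $so(n)$.
\end{lemma}

\begin{proof}
For $j\ge3$, \eqref{table} gives $LE^{1j}=c_{2j}E^{2j}$ and $LE^{2j}=-c_{1j}E^{1j}$. So the subspace generated contains
\[
L^{2m}Q=\sum_{j=3}^n(-c_{1j}c_{2j})^mE^{1j},\qquad m=1,\dots,n-2 .
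\]
For $j\ge3$ both $c_{1j}$ and $c_{2j}$ are positive and strictly increasing in $j$. Their products are therefore nonzero and distinct, and by Vandermonde these vectors span the same space as $E^{13},\dots,E^{1n}$. We also have $E^{12}=P$, and the products $\beta(E^{1j},E^{1k})$ give the remaining axes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Since $LQ=\beta(P,Q)$, the pair $P,Q$ generates $so(n)$. Apply Proposition~\ref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
By Lemma~\ref{gen} there are $N$ iterated products of two variables $A,B$ (the variables themselves allowed) which form a basis of $so(n)$ at $(A,B)=(P,LQ)$. Their determinant $\delta(A,B)$ is a polynomial, homogeneous of some degree $m$ in $B$. Put
\[
\Delta(G)=\delta(G,f(G)).
\]
If $\Delta(G)\ne0$, then $G$ alone generates $so(n)$, since $f(G)=\frac12\beta(G,G)$, and Proposition~\ref{key} applies. Finally, $f(P+sQ)=sLQ+s^2f(Q)$, so
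\[
\Delta(P+sQ)=s^m\,\delta\big(P+sQ,\;LQ+sf(Q)\big)\ne0
\]
for small $s\ne0$. Hence $\Delta$ is not the zero polynomial.
\end{proof}

\section{Concluding remarks}

1. For the damping $D\Omega=-\nu\Omega$ of \cite{Sa}, the hypothesis of Proposition~\ref{key} is also necessary: the right-hand side of \eqref{sys} is tangent to the subspace generated by $G^1,\dots,G^r$, so trajectories from $0$ stay in it. Global controllability by unrestricted controls therefore does not depend on $\nu$. Generation is an open condition, so controllability survives small perturbations of all the controlled directions.

2. Part (ii) of Theorem~\ref{one} does not extend to $D\Omega=-\nu\Omega$ with $\nu>0$. If $|u_i|\le b$, the energy decreases wherever $\nu|\Omega|>b\sum_i|G^i|$, so the set attainable from $0$ is bounded.

3. The proof of Proposition~\ref{key} works for any homogeneous quadratic field on $\mathbb R^N$ which has zero divergence and conserves a positive definite quadratic form. It does not produce the loop explicitly. Unlike the method of Lie extensions, it depends on an invariant volume, and we make no claim in infinite dimension.

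\begin{thebibliography}{99}

\bibitem{AS} A.~A.~Agrachev and A.~V.~Sarychev, Solid controllability in fluid dynamics, in {\em Instability in Models Connected with Fluid Flows I}, Springer, 2008, 1--35.

\bibitem{BS} Yu.~Baryshnikov and A.~Sarychev, Cyclic vectors of associative matrix algebras and reachability criteria for linear and nonlinear control systems, arXiv:1503.08044.

\bibitem{BP} K.~Beauchard and E.~Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.

\bibitem{Bo} B.~Bonnard, Contr\^olabilit\'e des syst\`emes non lin\'eaires, {\em C. R. Acad. Sci. Paris S\'er.~I} {\bf 292} (1981), 535--537.

\bibitem{Co1} J.-M.~Coron, On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions, {\em ESAIM Control Optim. Calc. Var.} {\bf 1} (1996), 35--75.

\bibitem{Co2} J.-M.~Coron, {\em Control and Nonlinearity}, Amer. Math. Soc., 2007.

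\bibitem{Ha} M.~Hairer, A probabilistic argument for the controllability of conservative systems, arXiv:math-ph/0506064.

\bibitem{Kr} A.~J.~Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, {\em SIAM J. Control} {\bf 12} (1974), 43--52.

\bibitem{KST} S.~Kryzhevich, E.~Stepanov and D.~Trevisan, Chow and Rashevskii meet Sobolev, arXiv:2509.11400.

\bibitem{Lo} C.~Lobry, Controllability of nonlinear systems on compact manifolds, {\em SIAM J. Control} {\bf 12} (1974), 1--4.

\bibitem{Sa} A.~V.~Sarychev, Global controllability of multidimensional rigid body by few torques, arXiv:0912.2900.

\bibitem{Su} H.~J.~Sussmann, Some properties of vector field systems that are not altered by small perturbations, {\em J. Differential Equations} {\bf 20} (1976), 292--315.

\end{thebibliography}

\end{document}
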